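# On the bilinearity rank of a proper cone and the dimension of its set of extreme rays

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bilinearity (or Lyapunov) rank of a proper cone is the dimension of its automorphism group. Gowda and Tao proved that the ranks of proper polyhedral cones in $R^n$ are the integers from $1$ to $n$ other than $n-1$. We replace polyhedrality by the assumption that the extreme rays form a set of dimension at most $d$. For all $n$ and $d$, we find the largest possible rank, which grows linearly in $n$ for fixed $d$, and we determine exactly which ranks occur. The case $d=0$ recovers the list of Gowda and Tao.

## 1 Introduction

Let $K$ be a proper (closed, convex, pointed and solid) cone in $R^n$ with dual $K^*$. A linear map $L$ is *Lyapunov-like* on $K$ if $\langle Lx,s\rangle=0$ whenever $x\in K$ and $s\in K^*$ are orthogonal. These maps form a vector space $LL(K)$. Its dimension $\beta(K)$ is the *bilinearity rank* of Rudolf, Noyan, Papp and Alizadeh [9]. It counts the independent bilinear equations implied by complementary slackness. The following is known.

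(1) $LL(K)$ is the Lie algebra of the automorphism group $Aut(K)$ [3]. The rank is invariant under isomorphisms and additive on products [9].

(2) Gowda and Tao [3] showed that, as $K$ ranges over the proper polyhedral cones in $R^n$, $\beta(K)$ takes exactly the values in $\{1,\dots,n\}\setminus\{n-1\}$.

(3) For general proper cones, the bound $n^2-n$ of [3] was lowered by Orlitzky and Gowda [8]. Orlitzky [6] then obtained the sharp bound $\lambda(n):=\binom n2+1$, the rank of the Lorentz cone $\mathcal L^n$.

(4) Orlitzky and Barbarino [7] call $(n,\beta(K))$ the *signature* of $K$ and study the signatures of symmetric cones. Four-dimensional cones with an orbit of codimension at most one in their interior are classified in [10].

Items (2) and (3) concern the two ends of a natural scale. Let $\varepsilon(K)$ be the largest dimension of a smooth submanifold of the unit sphere that consists of extreme vectors of $K$. This number is at most the Hausdorff dimension of the set of extreme rays, with equality for semialgebraic cones. It is $0$ for polyhedral cones and $n-2$ for $\mathcal L^n$, $n\ge2$.

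We extend Item (2) to the proper cones in $R^n$ with $\varepsilon(K)\le d$, for every $d\geq 0$. Put $\lambda(0):=0$ and
$$M(n,d):=j\,\lambda(d+2)+\lambda(\rho),\qquad\text{where } n=j(d+2)+\rho,\quad 0\le\rho\le d+1.$$
For this class of cones we prove the following.

- The largest rank is $M(n,d)$ (Theorem 1). This is $n$ for $d=0$ and Orlitzky's bound for $d\ge n-2$.
- The signatures are exactly the sums of members of five explicit families (Theorem 2).
- For $n\geq 3$ and $d=1$, all ranks from $1$ to $n+\lfloor n/3\rfloor$ occur. For $n\ge3$ and $d=2$, the only possible gap is $M(n,2)-1$, and it is a gap exactly when $n\equiv0,1\pmod 4$.
- Every positive integer up to $M(n,d)-6(d+2)^{3/2}$ occurs. Thus the number of gaps is bounded independently of $n$.

The use of the compact stabilizer of a point follows the gap theorems for transformation groups, such as Mann's [5]. Replacing a cone by a product of Lorentz cones with the same signature is an idea from [7]. The three kinds of blocks in Section 6 appear for $n=4$ in [10, Lemma 6]. The cones in Lemma 1 are modelled on Vinberg's constructions [11].

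## 2 Some preliminaries

We write $T(k)=k(k+1)/2$, so that $T(-1)=T(0)=0$. Recall that $LL(\mathcal L^{k+1})=RI\oplus\mathfrak{so}(k,1)$ has dimension $T(k)+1$, where $\mathcal L^1=R_+$. Clearly $\varepsilon(K_1\times K_2)=\max(\varepsilon(K_1),\varepsilon(K_2))$.

Let $K$ be proper and $\mathfrak g=LL(K)$. We use four standard facts.

**(P1)** The orbit of an extreme ray consists of extreme rays. Since $I\in\mathfrak g$, every extreme vector $x$ satisfies $x\in\mathfrak gx$ and $\dim\mathfrak gx\le\varepsilon(K)+1$.

**(P2)** For $e$ in the interior of $K$, there is an inner product, invariant under the stabilizer of $e$, such that
$$\langle Le,x\rangle=\langle e,Lx\rangle\qquad(L\in\mathfrak g).$$
In particular, the stabilizer is compact. Indeed, the characteristic function $\chi$ of $K$ satisfies $\chi(gx)=\chi(x)/|\det g|$ for $g\in Aut(K)$, and $\log\chi$ has positive definite Hessian [2, Section I.3]. Take the Hessian at $e$, differentiate the identity $d\log\chi(x)[Lx]=-\operatorname{tr}L$, and compare with the case $L=I$.

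**(P3)** The Killing fields of a connected Riemannian manifold of dimension at most $d$ form a space of dimension at most $T(d)$ [4, Chapter VI, Theorem 3.3].

**(P4)** Write $(L\cdot f)(x)=df(x)[Lx]$. Call $f$ an *eigenfunction* if $L\cdot f\in Rf$ for all $L\in\mathfrak g$. An irreducible homogeneous polynomial $f$ that vanishes on a smooth open piece of $\partial K$ is an eigenfunction, because $L\cdot f$ vanishes there too and is therefore divisible by $f$. Irreducible factors of a polynomial eigenfunction are eigenfunctions, since a connected group cannot permute them.

## 3 The largest bilinearity rank

**Theorem 1** *If $K$ is a proper cone in $R^n$ with $\varepsilon(K)\le d$, then $\beta(K)\le M(n,d)$. The bound is attained in this class by $(\mathcal L^{d+2})^j\times\mathcal L^\rho$, the last factor being omitted if $\rho=0$.*

**Proof.** Let $G$ be the identity component of $Aut(K)$. Starting from $W_0=\{0\}$, choose an extreme vector $x_i\notin W_{i-1}$ and put $W_i=W_{i-1}+\operatorname{span}(Gx_i)$, until $R^n$ is reached. Each $W_i$ is $G$-invariant, and $K\cap W_i$ is proper in $W_i$. Let $\mathfrak n_i$ consist of the restrictions to $W_i$ of the elements of $\mathfrak g$ that vanish on $W_{i-1}$. Then $\beta(K)=\sum\dim\mathfrak n_i$.

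Fix $i$, let $w=\dim W_i/W_{i-1}$, and choose $e\notin W_{i-1}$ in the relative interior of $K\cap W_i$. If $L\in\mathfrak n_i$ and $Le\in W_{i-1}$, then $\exp(\tau L)e=e+\tau Le$ lies in $K$ for all real $\tau$, so $Le=0$. Hence $\dim\mathfrak n_ie\le w$.

By (P2), the algebra $\mathfrak k=\{L\in\mathfrak n_i:Le=0\}$ is skew-symmetric for some inner product on $W_i$. It vanishes on $W_{i-1}+Re$, so $\dim\mathfrak k\le T(w-2)$. It also acts by Killing fields on the $G$-orbit of the ray through $x_i$, a connected immersed submanifold of the unit sphere of dimension at most $d$. This action is faithful, because $Gx_i$ and $W_{i-1}$ span $W_i$. So $\dim\mathfrak k\le T(d)$. With $m=\min(w,d+2)$, we obtain
$$\dim\mathfrak n_i\le w+T(m-2)=\lambda(m)+(w-m)\lambda(1).$$

Thus $\beta(K)\le\sum\lambda(m_l)$ for some partition $(m_l)$ of $n$ into parts at most $d+2$. The sequence $\lambda(0),\lambda(1),\dots$ is convex, so this sum is largest when all parts but at most one equal $d+2$. The last assertion follows from additivity. □

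## 4 The set of all bilinearity ranks

For integers $t,c$ and a possibly empty list of nonnegative integers $k_i$, write
$$[t,c;k_1,\dots,k_r]:=\Big(t+\sum k_i,\ c+\sum T(k_i)\Big).$$
A *bin* is a nonempty set $B\subseteq\{1,\dots,r\}$ with $\sum_{i\in B}k_i\le d$. Let $\Sigma_d$ be the set of nonempty finite sums of pairs of the following types. In (c)–(e), $r\geq 1$ and all $k_i$ are positive.

(a) $[1,1;k]$, where $0\le k\le d+1$.

(b) $[r,1;k_1,\dots,k_r]$, where $k_1+k_i\le d$ for $i\ge2$, and either $r\ge3$, or $r=2$ and $k_1=0<k_2$.

(c) $[p+q,p+q;k_1,\dots,k_r]$, where $\{1,\dots,r\}$ is partitioned into $p$ bins, each with at least two and at most $q$ elements.

(d) $[t,c;k_1,\dots,k_r]$, where $1\le c<t$ and $\{1,\dots,r\}$ is partitioned into at most $t-2$ bins.

(e) $[p+z+1,\kappa+1;k_1,\dots,k_r,l_1,\dots,l_z]$, where $z\ge0$, $1\le l_j\le d$, and $\{1,\dots,r\}$ is covered by $p$ bins. Each bin has at least two elements, exactly one of which lies in no other bin. The number $\kappa$ counts the components of the graph that joins two bins when they meet.

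**Theorem 2** *Let $d\ge0$. The following statements hold:*

*(i) Every pair in $\Sigma_d$ is the signature of a semialgebraic proper cone $K$ with $\varepsilon(K)\le d$.*

*(ii) The signature of every proper cone $K\neq\{0\}$ with $\varepsilon(K)\le d$ belongs to $\Sigma_d$.*

We prove (i) in Section 5 and (ii) in Sections 6 and 7.

The set $\Sigma_0$ is generated by $(1,1)$ and the pairs $(r,1)$, $r\ge3$. For $d\ge1$ we also have $(3,2)=[2,1;0,1]$ and $(3,4)=[1,1;2]$. Adding copies of $(1,1)$ to $(r,1)$, to $(3,2)$, or to a multiple of $(3,4)$ gives
$$(n,b)\in\Sigma_d\qquad\text{for } d\ge1,\ n\ge3,\ 1\le b\le n+\lfloor n/3\rfloor.\tag{1}$$

**Corollary** *Let $n\ge3$, and let $\mathcal B$ be the set of ranks of the proper cones in $R^n$ with $\varepsilon(K)\le d$.*

*(i) If $d=0$, then $\mathcal B=\{1,\dots,n\}\setminus\{n-1\}$.*

*(ii) If $d=1$, then $\mathcal B=\{1,\dots,n+\lfloor n/3\rfloor\}$.*

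*(iii) If $d=2$, then $\mathcal B=\{1,\dots,M(n,2)\}$, with $M(n,2)-1$ removed when $n\equiv0,1\pmod4$.*

*(iv) For every $d$, $\mathcal B$ contains all positive integers $b\le M(n,d)-6(d+2)^{3/2}$.*

**Proof.** Items (i) and (ii) follow from the two theorems and the preceding observations.

(iii) The additive function $7n-4b$ takes the values $3,6,5,0$ on type (a), and values at least $9$ on the other types. So it never equals $4$ or $7$ on $\Sigma_2$, which gives the stated exclusions. For $3\le n\le6$, the remaining values come from (1) and Theorem 1. For $n\ge7$, use (1) when $b\le7$. When $b>7$, subtract $(4,7)$ and use induction.

(iv) Put $w=d+2$. The increments of $M(\cdot,d)$ are at most $w$, so $b=M(N,d)+b'$ for some $N\geq0$ and $1\le b'\le w$. The hypothesis gives $n-N\ge6\sqrt w$. Take the largest $m$ with $\lambda(m)<b'$ and put $b''=b'-\lambda(m)$. Then $m<w$, and both $m$ and $b''$ are at most $\sqrt{2w}+1$. Hence $n-N-m\ge b''+2$, so $(n-N-m,b'')\in\Sigma_0$. Now add $(N,M(N,d))$ and $(m,\lambda(m))$. □

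## 5 The bilinearity ranks of some model cones

By additivity, Theorem 2(i) follows once each of the five types is realized. Type (a) is realized by $\mathcal L^{k+1}$.

**Type (b).** If $r=2$, take the half of $\mathcal L^{k_2+2}$ cut off by a hyperplane through its axis. Here $\varepsilon=k_2$. By (P4), a Lyapunov-like map preserves both the quadric and the hyperplane, so the rank is $1+T(k_2)$.

If $r\ge3$, let $Q$ be the Lorentz form on $U=R^{k_1+1}$ and put
$$K=\Big\{(u,x_2,\dots,x_r):u\in\mathcal L^{k_1+1},\ x_i\in R^{k_i+1},\ \sum|x_i|\le\sqrt{Q(u)}\Big\}.$$
This is the sum of the Lorentz cones $K_i=\{x\in K:x_j=0\text{ for }j\ne i\}$, of dimensions $k_1+k_i+2$. Hence $\varepsilon(K)\le d$.

Superadditivity of $\sqrt Q$ shows that the relative boundary points of $K_i$ with $x_i\ne0$ are extreme in $K$. Near them, all extreme vectors lie in $K_i$. So each $L\in LL(K)$ preserves $\operatorname{span}K_i$ and restricts to an element of $LL(K_i)$. It therefore preserves $U=\operatorname{span}K_2\cap\operatorname{span}K_3$, and also the Lorentz-orthogonal complement of $U$ in each $\operatorname{span}K_i$. Thus
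$$LL(K)=RI\oplus\mathfrak{so}(k_1,1)\oplus\bigoplus_{i\ge2}\mathfrak{so}(k_i+1),$$
as required.

**Types (c), (d) and (e).** We first take $z=0$ in (e). For $0\le u\le p$, let
$$K_0=\{(s,\eta)\in R^p_+\times R^q_+:\eta_1+\dots+\eta_q\ge s_1+\dots+s_u\}.$$
Given the bins $B_j$, choose linear forms $\phi_i(s)$ and vectors $a_i\in R^q_+$ as follows.

- In (c), take $u=0$ and $\phi_i=s_j$ for $i\in B_j$. Within each bin, let the $a_i$ be distinct coordinate vectors.
- In (d), take $p=t-2$, $q=2$, $u=t-1-c$, $\phi_i=s_j$ for $i\in B_j$, and $a_i=(1,i)$.
- In (e), take $q=1$, $u=0$ and $a_i=1$. Let $\phi_i$ be a positive combination of the $s_j$ with $i\in B_j$. Choose these forms pairwise nonproportional, which is possible because each bin has only one index of its own.

Let $K$ be the closure of the set of all $(s,\eta,\xi_1,\dots,\xi_r)$ with $s>0$, $\xi_i\in R^{k_i}$ and
$$(s,g)\in K_0,\qquad\text{where } g:=\eta-\sum_i\frac{|\xi_i|^2}{\phi_i(s)}\,a_i.$$
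This is a semialgebraic proper cone, since $|\xi_i|^2/\phi_i$ is convex and $(0,a_i)\in K_0$.

**Lemma 1** *This cone satisfies $\varepsilon(K)\le d$, and the $\eta$-axes are invariant under $LL(K)$. Moreover, $\beta(K)=\dim\mathfrak z+\sum T(k_i)$, where $\mathfrak z$ is the space of diagonal maps in $LL(K_0)$ having every $a_i$ as an eigenvector and every $\phi_i$ as a left eigenvector.*

**Proof.** The *translations*
$$\xi_i\mapsto\xi_i+\phi_i(s)v,\qquad \eta\mapsto\eta+(2\langle v,\xi_i\rangle+\phi_i(s)|v|^2)a_i$$
preserve $s$, $g$ and $K$. Every point of $K$ is a translate of a point of $K_0$.

An extreme vector $y$ of $K_0$ is extreme in $K$. Indeed, a decomposition of $y$ in $K$ with a nonzero $\xi_i$-component would force both $y\in Ra_i$ and $\phi_i(y)>0$. So the extreme vectors of $K$ are the translates of those of $K_0$.

Each extreme vector of $K_0$ has at most one nonzero $s_j$. The set $\mathcal E$ of extreme rays of $K$ therefore consists of the $\eta$-axes and finitely many paraboloids. Each paraboloid is a point or has dimension $\sum_{i\in B_j}k_i\le d$ for some $j$.

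Each paraboloid is open in $\mathcal E$. Near an $\eta$-axis, however, $\mathcal E$ is not a manifold of positive dimension:

- in (c), the axis is isolated or $\mathcal E$ is not locally closed there, because the closure of the $j$th paraboloid contains all rays of the cone generated by the $a_i$, $i\in B_j$;
- in (d), the axis is isolated;
- in (e), the closures of at least two paraboloids meet there, and only there.

There are only finitely many such exceptional rays, so the identity component of $Aut(K)$ fixes each $\eta$-axis. It then preserves the face of $K^*$ that annihilates these axes, which is generated by the $s_j$. So each $s_j$ is an eigenfunction.

Let $\Pi_\alpha$ be the product of the distinct denominators in the component $g_\alpha$ of $g$. The polynomial $\Pi_\alpha g_\alpha$ has degree one in $\eta_\alpha$, with coprime coefficients. It is thus irreducible, and an eigenfunction by (P4). Its derivative $\Pi_\alpha$ along the invariant $\eta_\alpha$-axis is then an eigenfunction, and hence so are all $\phi_i$ and $g_\alpha$.

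Fix $L\in LL(K)$ and a denominator $\phi$, with $L\cdot\phi=\theta\phi$ and $L\cdot g_\alpha=\mu_\alpha g_\alpha$. Let $\xi$ collect the $\xi_i$ with $\phi_i=\phi$, and put $Q_\alpha=\sum a_{i\alpha}|\xi_i|^2$, summed over these $i$. Comparing poles along $\phi=0$ gives
$$L\cdot Q_\alpha\equiv(\mu_\alpha+\theta)Q_\alpha\pmod\phi.$$
Since $\sum_\alpha Q_\alpha$ is positive definite, $L\cdot\xi=A\xi+\phi v$ for some matrix $A$ and vector $v$. Subtracting generators of translations, we may assume that $v=0$ for every denominator. The congruences then become equalities, and $L\cdot\eta_\alpha=\mu_\alpha\eta_\alpha$.

For $i\ne j$ with the same denominator, we get $a_{i\alpha}A_{ij}+a_{j\alpha}A_{ji}^T=0$ for all $\alpha$. As $a_i$ and $a_j$ are independent, $A_{ij}=0$. We also get $A_{ii}+A_{ii}^T=(\mu_\alpha+\theta)I$ whenever $a_{i\alpha}\ne0$. So $L$ restricts to an element of $\mathfrak z$, and is determined by this restriction and the skew parts of the $A_{ii}$.

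Conversely, all such data define Lyapunov-like maps. The translations and the skew parts contribute $\sum\big(k_i+\binom{k_i}2\big)=\sum T(k_i)$ dimensions. □

In the three cases, $\dim\mathfrak z$ equals $p+q$, $1+p-u=c$ and $\kappa+1$, respectively. This realizes (c), (d), and (e) with $z=0$.

For (e) with $z>0$, let $a\in K$ generate the $\eta$-axis. Introduce new variables $x_j\in R^{l_j+1}$, and add to $K$ the Lorentz cones $N_j=\{\tau a+x_j:|x_j|\le\tau\}$. The sum is the proper cone
$$\Big\{(y,x):y-\Big(\sum|x_j|\Big)a\in K\Big\}.$$
Its extreme rays form the paraboloids of $K$ and the spheres of extreme rays of the $N_j$. These pieces are relatively open and have dimension at most $d$. A Lyapunov-like map therefore restricts to elements of $LL(K)$ and of each $LL(N_j)$. It has $a$ as an eigenvector, so on $\operatorname{span}N_j$ it is the corresponding scalar plus an arbitrary element of $\mathfrak{so}(l_j+1)$. Thus $N_j$ adds $(l_j+1,T(l_j))$ to the signature. This proves Theorem 2(i). □

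## 6 The stabilizer of an interior point

Let $K$ be proper in $V=R^n$ with $\varepsilon(K)\le d$. Choose an interior point $e$ at which $\dim\mathfrak ge$ is largest, and use the inner product of (P2). Let $\Gamma$ be the stabilizer of $e$, let $\mathfrak h$ be its Lie algebra, and let $V_0$ be the common kernel of $\mathfrak h$.

For $L\in\mathfrak h$ we have $L(e+\tau v)=\tau Lv$. If $Lv\notin\mathfrak ge$, then $\dim\mathfrak g(e+\tau v)>\dim\mathfrak ge$ for small $\tau\ne0$, contrary to the choice of $e$. Hence $V_0^\perp=\mathfrak hV\subseteq\mathfrak ge$. Put
$$t_0=\dim V_0,\qquad c_0=\dim(V_0\cap\mathfrak ge),$$
so that $1\le c_0\le t_0$.

A *block* is an $\mathfrak h$-invariant subspace $W$ of dimension at least two with $\mathfrak{so}(W)\subseteq\mathfrak h$, where $\mathfrak{so}(W)$ acts as zero on $W^\perp$. Distinct blocks are orthogonal. Denote them by $V_1,\dots,V_r$ and their dimensions by $k_i$. Then
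$$V=V_0\oplus V_1\oplus\dots\oplus V_r\oplus V',\qquad\mathfrak h=\bigoplus\mathfrak{so}(V_i)\oplus\mathfrak h',$$
with $\mathfrak h'\subseteq\mathfrak{so}(V')$. Writing $n'=\dim V'$ and $h'=\dim\mathfrak h'$, we obtain
$$(n,\beta(K))=[t_0,c_0;k_1,\dots,k_r]+(n',n'+h').\tag{2}$$

Suppose that a subgroup of $\Gamma$ is transitive on the unit sphere of a subspace $W$ and trivial on $W^\perp$. Then $O(W)$ has the same orbits, so $O(W)\subseteq\Gamma$. Thus $O(V_i)\subseteq\Gamma$ for all $i$. We also obtain:

**(N)** No ideal of $\mathfrak h'$ acts transitively on the sphere of an irreducible summand of $V'$ and trivially on its orthogonal complement.

**Lemma 2** *There are vectors $a_i\in V_0$ and linear forms $\phi_i$ vanishing on $V_0^\perp$, with $\phi_i(e)=\langle e,a_i\rangle=1$, such that $\mathfrak g$ contains the maps*
$$X_vx=\phi_i(x)v+\langle v,x\rangle a_i\qquad(v\in V_i).$$
*Call $i$ hyperbolic, flat or spherical according as $\phi_i(a_i)$ is positive, zero or negative. Then:*

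*(i) $\phi_i(a_j)=0$ for $i\ne j$.*

*(ii) For each $y\in V_0\cap\mathfrak ge$ there is a linear map $Z$ with $\phi_i\circ Z=\phi_i(y)\phi_i$ and $Za_i=\langle y,a_i\rangle a_i$ for all $i$.*

*(iii) If $i$ is flat, then $a_i\in K$ and $\phi_i\ge0$ on $K$. A point $x\in K$ lies in $V_i^\perp$ if $\phi_i(x)=0$, and is moved there by some $\exp X_v$, $v\in V_i$, otherwise.*

*(iv) Distinct flat indices have distinct pairs $(\phi_i,a_i)$.*

**Proof.** The evaluation map $\mathfrak g\to\mathfrak ge$ has a $\Gamma$-equivariant linear right inverse $v\mapsto X_v$. For $v\in V_i$, the map $X_v$ anticommutes with the element $-I$ of $O(V_i)$. It commutes with $\mathfrak h'$ and with $O(V_j)$ for $j\ne i$. Hence it maps $V_0$ into $V_i$ and $V_i$ into $V_0$, and vanishes on the other summands. Equivariance under $O(V_i)$ now gives the stated form. The normalizations follow from $X_ve=v$ and (P2).

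(i) Take nonzero $v\in V_i$ and $w\in V_j$. The map $[X_v,X_w]$ kills $e$, so it lies in $\mathfrak h$ and preserves $V_j$. It sends $w$ to $|w|^2\phi_i(a_j)v$, which must therefore vanish.

(ii) The map $Z=X_y$ commutes with $\mathfrak h$ and with every $O(V_i)$. So it preserves all the summands and acts on $V_i$ as a scalar $z_i$. For $v\in V_i$, the element $[Z,X_v]-(z_i-\phi_i(y))X_v$ of $\mathfrak g$ is
$$x\mapsto\big(\phi_i(y)\phi_i(x)-\phi_i(Zx)\big)v+\langle v,x\rangle\big(Za_i-(2z_i-\phi_i(y))a_i\big).$$
It kills $e$, so it kills $V_0$ and preserves $V_i$. Both terms therefore vanish. By (P2), the eigenvalue of $Z$ at $a_i$ is $\langle e,Za_i\rangle=\langle y,a_i\rangle$.

(iii) In the flat case,
$$\exp(X_v)x=x+\phi_i(x)v+\big(\langle v,x\rangle+\tfrac12\phi_i(x)|v|^2\big)a_i.\tag{3}$$
Letting $|v|\to\infty$ shows that $\phi_i(x)a_i\in K$ for all $x\in K$. Thus $a_i\in K$ and $\phi_i\ge0$ on $K$. If $\phi_i(x)=0$, pointedness forces $\langle v,x\rangle=0$ for all $v\in V_i$. Otherwise take $v=-\xi_i/\phi_i(x)$, where $\xi_i$ is the $V_i$-component of $x$. The image of $x$ is then $x-\xi_i-|\xi_i|^2a_i/(2\phi_i(x))$.

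(iv) Suppose that the pairs of $i$ and $j$ coincide. By the last formula, on $\{\phi_i>0\}$ membership in $K$ depends on $(\xi_i,\xi_j)$ only through $|\xi_i|^2+|\xi_j|^2$. Then $O(V_i\oplus V_j)\subseteq\Gamma$, contradicting the $\mathfrak h$-invariance of $V_i$. □

For nonflat $i$, let $E_i=V_i\oplus Ra_i$, with projection $\pi_ix=\xi_i+\phi_i(x)a_i/\phi_i(a_i)$. The algebra
$$\mathfrak g_i=\mathfrak{so}(V_i)+\{X_v:v\in V_i\}$$
kills $\ker\pi_i$. On $E_i$ it acts as $\mathfrak{so}(k_i,1)$ if $i$ is hyperbolic, and as $\mathfrak{so}(k_i+1)$ if $i$ is spherical. By Lemma 2(i), $\pi_i$ kills $V_j$ and $a_j$ for $j\neq i$.

Let $m_0$ be the number of nonflat indices. Let $p$ and $q$ be the dimensions of the spans of the flat $\phi_i$ and of the flat $a_i$. The vectors $a_i$ span a space of dimension $m_0+q$, on which every flat $\phi_i$ vanishes. Hence
$$m_0+p+q\le t_0.\tag{4}$$

Call $i$ *active* at $x\in K$ if $i$ is flat and $\phi_i(x)>0$, or if $i$ is nonflat and $\pi_ix\ne0$. Every index is active at some extreme vector, since these vectors span $V$.

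**Lemma 3** *Let $x$ be extreme. Either the $k_i$ active at $x$ sum to at most $d$, or $x\in E_i$ for a hyperbolic $i$ with $k_i\le d+1$.*

**Proof.** For active $i$, let $S_i=\{X_vx:v\in V_i\}$ if $i$ is flat, and $S_i=\mathfrak g_ix\subseteq E_i$ otherwise. Then $\dim S_i=k_i$, and the sum $S\subseteq\mathfrak gx$ of these spaces is direct. If $x\notin S$, then $\dim S\le d$ by (P1).

Suppose that $x\in S$. The flat forms vanish on $S$, so every active $i$ is nonflat. For such an $i$, some $L\in\mathfrak g_i$ satisfies $Lx=L\pi_ix=\pi_ix$. Thus $i$ is hyperbolic, and
$$\exp(\tau L)x=\exp(\tau)\,\pi_ix+(x-\pi_ix).$$
Letting $\tau\to\pm\infty$ shows that $\pi_ix$ and $x-\pi_ix$ lie in $K$. Hence $x=\pi_ix$, and $k_i\le d+1$ by (P1). □

It remains to control $\mathfrak h'$. We need a fact about representations.

**Lemma 4** *Let $\mathfrak c\subseteq\mathfrak{so}(w)$ be irreducible, with $w\ge5$. If no simple ideal of $\mathfrak c$ is transitive on the unit sphere, then $\dim\mathfrak c\le T(\lfloor w/2\rfloor)$.*

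**Proof.** The algebra $\mathfrak c$ is nonabelian, and its center has dimension at most one. Suppose first that each of its $N$ simple ideals is an $\mathfrak{su}(2)$ acting by copies of its irreducible module $R^4$. Then $4\mid w$ and $w\ge\max(8,2^N)$, so $\dim\mathfrak c\le3N+1\le T(w/2)$.

Otherwise choose a simple ideal $\mathfrak s$ not of this kind. Then $R^w$ consists of $m$ copies of one irreducible $\mathfrak s$-module. According as this module has real, complex or quaternionic type, $\mathfrak c$ embeds in
$$\mathfrak{so}(u)\oplus\mathfrak{so}(m),\qquad\mathfrak u(u)\oplus\mathfrak u(m),\qquad\text{or}\qquad\mathfrak{sp}(u)\oplus\mathfrak{sp}(m),$$
where $u\ge2$ and $w=um$, $2um$ or $4um$, respectively. The dimensions are at most $T(u+m-2)$, $u^2+m^2$ and $T(2u+2m)$. For $m\ge2$, each of these is at most $T(\lfloor w/2\rfloor)$.

Let $m=1$, and let $N$ now denote the dimension of a complex irreducible constituent. In real type, $w=N$ and $\mathfrak c=\mathfrak s$. Otherwise, $w=2N$ and $\dim\mathfrak c\le\dim\mathfrak s+3$. If $N\ge\dim\mathfrak s$, the bound follows because $\dim\mathfrak s$ is $3$ or at least $8$. The nontrivial irreducible modules with $N<\dim\mathfrak s$ are known [1]. Up to automorphisms of $\mathfrak s$, they are the following.

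- The defining modules of the classical algebras, the spin modules of $\mathfrak{so}(7)$ and $\mathfrak{so}(9)$, and the $7$-dimensional module of $G_2$. These give transitive actions on spheres and are excluded.
- The module $\Lambda^2_0C^{2k}$ of $\mathfrak{sp}(k)$, $k\ge3$, and the $26$-dimensional module of $F_4$. These have real type, with $(\dim\mathfrak s,w)=(T(2k),2k^2-k-1)$ or $(52,26)$. The bound holds in both cases.
- The modules $\Lambda^2C^k$ ($k\ge5$), $S^2C^k$ ($k\ge3$) and $\Lambda^3C^k$ ($6\le k\le8$) of $\mathfrak{su}(k)$; the module $\Lambda^3_0C^6$ of $\mathfrak{sp}(3)$; the (half-)spin modules of $\mathfrak{so}(k)$, $10\le k\le14$; and the modules of $E_6$ and $E_7$ of dimensions $27$ and $56$. None has real type. All have $N\ge6$ and $\dim\mathfrak s<3N$, so $\dim\mathfrak c\le3N+2\le T(N)$. □

Call a pair of integers $(w,h)$ with $w\ge1$ a *piece* if $h=0$, or if $0<h\le T(\mu)$ for some integer $\mu\geq1$ with
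$$\mu\le d,\qquad2\mu\le w,\qquad\mu+3\le w.$$

**Lemma 5** *If $d\ge2$ and $n'>0$, then $(n',h')$ is a sum of at least one piece and zero or more copies of $(4,3)$.*

**Proof.** Decompose $V'$ orthogonally into irreducible summands. Each summand $W$ contains a nonzero projection of an extreme vector. The orbit of this projection under the connected stabilizer spans $W$ and has dimension at most $d$. So the image of $\mathfrak h'$ in $\mathfrak{so}(W)$ has dimension at most $T(d)$, by (P3). If the action on the sphere of $W$ is transitive, then $\dim W\le d+1$.

*Summands of dimension at least five.* If a simple ideal is transitive on the sphere of $W$, choose one, $\mathfrak s_W$, and let $\mathfrak c_W$ be the image on $W$ of the complementary ideal. By Schur's lemma, $\dim\mathfrak c_W\le3$. If there is no such ideal, let $\mathfrak c_W$ be the image of $\mathfrak h'$. In both cases $(\dim W,\dim\mathfrak c_W)$ is a piece, by Lemma 4 in the second case.

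The only part of the action on these summands not counted by the $\mathfrak c_W$ consists of simple ideals $\mathfrak s$ that equal $\mathfrak s_W$ wherever they act. Such an $\mathfrak s$ is not $\mathfrak{su}(2)$, so it acts trivially on the smaller summands. By (N), it acts on two summands $W,W'$, of dimensions $5\le w\le w'\le d+1$. Put
$$h=\dim\mathfrak s+\dim\mathfrak c_W+\dim\mathfrak c_{W'}.$$
Then $h\le\binom w2+3\le T(w)$. If $\mathfrak c_W=0$, also $h\le\binom{w'}2\le T(d)$. Otherwise $w\ge6$ is even and $\mathfrak s\subseteq\mathfrak{su}(w/2)$, so $h\le w^2/4+5\le\binom w2\le T(d)$. Thus $(w+w',h)$ is a piece, and we use it in place of the pieces of $W$ and $W'$.

Different ideals give disjoint pairs of summands. Any overcounting is removed by lowering second coordinates, which turns pieces into pieces.

*Summands of dimension two, three or four.* If there are any, let $w$ be their total dimension. Let $h$ be the dimension of the ideal $\mathfrak k$ of $\mathfrak h'$ that acts trivially on all larger summands. Each simple ideal of $\mathfrak k$ is an $\mathfrak{su}(2)$, transitive on the sphere of every summand on which it acts. By (N), it acts on at least two summands.

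Charge a summand $3/2$ for each such ideal acting on it, and $1$ if the center of $\mathfrak k$ acts on it. The total charge is at least $h$. Summands of dimensions $2,3,4$ are charged at most $1,\frac32,3$. Hence $h\le3w/4$. If $d=2$, then even $h\le w/2$, because an irreducible action on $R^4$ is transitive on the sphere and so cannot occur.

If $w\le5$, then $\mathfrak k$ is abelian, and (N) gives $h=0$ or $(w,h)=(4,1)$. These are pieces. Now let $w\ge6$. For $d=2$, subtract $(4,3)$ as long as $h\ge4$. We end with $h\le3$ and $w\ge5$, or with $h\le1$ and $w=4$. For $d\ge3$, subtract $(4,3)$ as long as $h\ge7$. We end with $h\le6$ and $w\ge6$. In each case a piece remains. □

## 7 The signature of an irreducible cone

We now prove Theorem 2(ii). By additivity, we may assume that $K$ is irreducible, that is, not isomorphic to a product of two nonzero cones.

If $d=0$, every extreme vector is an eigenvector of every $L\in\mathfrak g$. As in [3], the eigenspaces of $L$ split $K$, so $\beta(K)=1$. Also $n\ne2$, so the signature lies in $\Sigma_0$. If $d=1$, the assertion follows from Theorem 1 and (1), cones of dimension at most two being simplicial. We therefore assume that $d\ge2$.

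Suppose that some $k_i$ exceeds $d$. By Lemma 3, $i$ is hyperbolic, $k_i=d+1$, and every extreme vector lies in $E_i$ or in $\ker\pi_i$. Irreducibility gives $V=E_i$, and (2) has type (a). So we may assume that all $k_i\le d$.

**Step 1: absorbing the last term of (2).** We write the signature as $[t,c;\mathbf k]$ plus terms of type (a). The list $\mathbf k$ will consist of the flat $k_i$ and of $m$ further numbers in $\{1,\dots,d\}$, which we call *loose*. We require:

(I) $1\le c\le t$ and $m+p+q\le t$.

(II) If $n'>0$ and $c<t$, then $m+p+q<t$.

(III) If $c=t$, then $c_0=t_0$ or there is at most one flat index.

Start with $[t_0,c_0;k_1,\dots,k_r]$, the nonflat $k_i$ being loose. By (4), this suffices if $n'=0$. Otherwise apply Lemma 5. Each copy of $(4,3)$ contributes $(4,7)=[1,1;3]$ to (2), which has type (a). We add the contributions $(w,w+h)$ of the pieces one at a time.

If $h=0$, increase $t$ and $c$ by $w$. If $h>0$, take the least $\mu\geq1$ with $h\le T(\mu)$ and put $k=\mu+1$. Then
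$$(w,w+h)=[w-k,c';k],\qquad w-k\ge2,\qquad0\le w-2\mu\le c'\le w-k.$$
If $k\le d$, add this term and regard $k$ as loose. If $k=d+1$ and $c'\ge1$, split off $[1,1;d+1]$ and add $(w-k-1,c'-1)$ to $(t,c)$.

In the remaining case $k=d+1$ and $c'=0$. Then $w=2d$ and $d\ge3$, and the contribution is
$$(2d,T(d+1))=[1,1;d+1]+(d-2,-1)=[d,d+1;d].\tag{5}$$
Use the first decomposition if currently $c\ge2$, and the second if $c=1<t$. The second produces $c=t$ only if $t$ was $2$. In that event $t_0\le2$, and (4) and Lemma 2(iv) allow at most one flat index. No other operation so far decreases $t-c$, and every one increases $t-m$. So (I)–(III) hold afterwards.

If (5) has to be added when $t=1$, there are no flat indices, and the current term is $(1,1)$ or $[1,1;k_1]$ with $2\le k_1\le d$. Its sum with (5) is, respectively,
$$[d-1,d-1;d,2]\qquad\text{or}\qquad[d,k_1;k_1-1]+[1,1;d+1].$$
These also satisfy (I)–(III).

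**Step 2: decomposing $[t,c;\mathbf k]$.** Choose extreme vectors $x_1,\dots,x_p$ whose evaluations form a basis of the dual of the span of the flat $\phi_i$. Let $B_j$ be the set of flat indices active at $x_j$. These sets cover the flat indices, and they are bins by Lemma 3. By (I), the following five cases are exhaustive.

*Case 1: $c=t$.* The distinct flat $\phi_i$ are linearly independent, and so are the distinct flat $a_i$. This is trivial if there is at most one flat index. Otherwise $c_0=t_0$, and for generic $y\in V_0$, Lemma 2(ii) makes them eigenvectors with distinct eigenvalues.

Group the flat indices by the value of $\phi_i$. This gives $p$ bins, each with at most $q$ elements by Lemma 2(iv). The bins with at least two elements, if there are any, give a term of type (c). The other bins and the loose numbers give terms of type (a). By (I), what remains is a nonnegative multiple of $(1,1)$.

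*Case 2: $c<t$ and $m+p\le t-2$.* If the list is nonempty, the $B_j$ and the loose singletons cover it by at most $t-2$ bins. After removing overlaps, we have type (d).

If the list is empty, (1) applies unless $(t,c)=(2,1)$. No plane cone has rank one, so in that event $n'>0$. Step 1 then involved $t_0=1$ and a single piece, with $k=d+1$, $w=d+3$ and $c'=1$. Since $2d\le w$, we have $d\le3$.

If a term $(4,7)$ was split off, as is the case for $d=2$, use $(4,7)+(2,1)=(3,4)+(3,4)$. Otherwise $d=3$ and $(n',h')=(6,5)$. But a five-dimensional subalgebra of $\mathfrak{so}(6)$ has rank three and one pair of roots. It is therefore the standard $\mathfrak u(2)\oplus\mathfrak{so}(2)$, which contradicts (N).

*Case 3: $c<t$, $p=0$ and $m=t-1$.* The number $0$ and $t-c$ loose numbers give a term of type (b). The other $c-1$ loose numbers give terms of type (a).

In the last two cases (II) forces $n'=0$, so $t=t_0$, $c=c_0$ and $m=m_0$.

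*Case 4: $c<t$, $p=0$ and $m=t$.* Here $V=\bigoplus E_i$. We first exclude $t=2$. The indices cannot all be spherical, since $-e$ would then lie in the orbit of $e$. For hyperbolic $i$, put $\gamma=\sqrt{\phi_i(a_i)}$. For a unit vector $v\in V_i$,
$$\lim_{\tau\to\infty}\exp(-\gamma\tau)\exp(\tau X_v)x=\tfrac12\big(\phi_i(x)/\gamma+\langle v,x\rangle\big)(v+a_i/\gamma).$$
Take first $x=e$ and then an arbitrary $x\in K$. We see that the Lorentz cone generated by the vectors $v+a_i/\gamma$ lies in $K$ and equals $\pi_iK$.

So if $t=2$ and both indices are hyperbolic, $K$ is a product. If one is hyperbolic and one spherical, the fibre of $K$ over the hyperbolic $a_i$ is a ball centered at the origin, and invariance makes $K$ a Lorentz cone. Then $K$ is homogeneous and $c=t$. Both conclusions are contradictions, so $t\ge3$.

By irreducibility, each index is active together with another index at some extreme vector. Number the indices so that $k_1$ is smallest. Lemma 3 gives $k_1+k_i\le d$ for all $i\ge2$. If $c\le t-2$, the first $t-c+1$ numbers give a term of type (b). If $c=t-1$, we use $[3,2;k_1,k_2,k_3]$, which has type (e) with bins $\{1,2\}$ and $\{1,3\}$. In both cases the remaining numbers give terms of type (a).

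*Case 5: $c<t$, $q=1$ and $t=m+p+1$.* If $t-2$ bins cover all indices, we have type (d). Assume that they do not.

The $B_j$ and the nonflat singletons form a cover by $t-1$ bins. So each $B_j$ has an index lying in no other $B_l$. Let $s_1,\dots,s_p$ be the basis of the span of the flat forms that is dual to $x_1,\dots,x_p$. The form of such an index is a positive multiple of $s_j$, so $s_j\ge0$ on $K$. All flat $a_i$ equal one vector $a$, so the index is unique by Lemma 2(iv). Let $\kappa$ be the number of components of the intersection graph of the $B_j$. We claim that
$$\kappa+1\le c\le\kappa+1+m.\tag{6}$$

For the upper bound, let $y\in V_0\cap\mathfrak ge$ and apply Lemma 2(ii). Each $s_j$ is a left eigenvector of $Z$ with eigenvalue $s_j(y)/s_j(e)$. Each flat $\phi_i=\sum_j\phi_i(x_j)s_j$ is a left eigenvector too. So the eigenvalues agree whenever two bins meet. This imposes $p-\kappa$ independent linear conditions on $y$, whence $c\le t-p+\kappa=\kappa+1+m$.

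For the lower bound, let $x$ be extreme with $s_j(x)>0$. Then all of $B_j$ is active at $x$. No other $s_l(x)$ is positive, and no nonflat index is active at $x$. Otherwise the active set of $x$, which is a bin, would replace two bins of our cover.

By Lemma 2(iii), the maps (3) therefore move $x$ into $V_0\cap\bigcap_i\ker\pi_i$. We may assume that the $x_j$ already lie in this space, which then has the basis $x_1,\dots,x_p,a$. The image of $x$ is $s_j(x)x_j+\theta a$ for some $\theta$. Both this vector and $x_j$ are extreme, and $a\in K$, so $\theta=0$. Thus the extreme vectors with $s_j>0$ are the positive multiples of
$$x_j+\sum_{i\in B_j}\phi_i(x_j)\big(v_i+\tfrac12|v_i|^2a\big),\qquad v_i\in V_i.$$
All remaining extreme vectors lie in $Ra+\sum E_i$.

Fix a component of the graph and a number $\tau>0$. Multiply the $x_j$ of this component by $\tau^2$ and its blocks $V_i$ by $\tau$. Keep $a$, the $E_i$, the other $x_j$ and the other flat blocks fixed. This linear map permutes the extreme vectors, so it is an automorphism of $K$.

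The generators of these $\kappa$ groups, together with $I$, preserve $V_0$ and have independent restrictions to it. An element of $\mathfrak g$ that kills $e$ kills $V_0$, so their values at $e$ are independent. This proves (6).

Finally, regard the numbers in singleton bins as loose. This lowers $p$ and $\kappa$ and raises $m$ by the same amount, so (6) and $t=m+p+1$ remain true. If no bins are left, the decomposition of Case 3 applies. Otherwise use $c-\kappa-1$ loose numbers for terms of type (a). The bins and the other loose numbers then give a term of type (e). This completes the proof of Theorem 2. □

**Remarks.** Transposition maps $LL(K)$ onto $LL(K^*)$. Hence Theorem 1 and Theorem 2(ii) also hold under the assumption $\varepsilon(K^*)\le d$. The proof of Theorem 1 uses less than its hypothesis: it is enough that $R^n$ be spanned by extreme rays whose orbits have dimension at most $d$.
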